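# Generalized Cross Validation for arbitrary denoisers, and the limits of tuning without the noise level

Claude

*Autonomous unpublished manuscript*

keywords: Noise reduction, wavelets, Cross Validation, unknown variance, oracle inequality

## Abstract

Generalized Cross Validation (GCV) picks a wavelet threshold without using the noise level. Its justification rests on a sparse signal and on a derivative formula for the shrinking function. We determine how far the idea reaches when both are dropped, for $N$ observations in Gaussian white noise of unknown variance $\sigma^2$.

The answer involves one explicit index $\gamma$, which compares the ordered clean coefficients with the quantiles of the noise. For $\gamma\le1$ and large $N$, a randomized GCV rule selects among $M$ arbitrary measurable denoisers. Its expected total squared error is at most $1+C\sqrt\gamma$ times that of the best one, plus $C\sigma^2\sqrt N(\log N)^{3/2}\log(MN)$. For soft thresholding, a related rule competes with all thresholds, and the additive term drops to $C\sigma^2(\log N)^{-3/2}$.

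We prove converses for signal classes that are closed under permuting the coefficients and reducing their absolute values. An asymptotically optimal threshold can be found without the noise level if and only if $\gamma\to0$ uniformly. If the classes stay non-sparse, the best of every list of $M\ge2$ denoisers can be matched up to $o(N\sigma^2)$ if and only if $\gamma\to0$ uniformly and $\log M=o(\sqrt N)$.

## 1 Introduction

A wavelet transform concentrates a regular signal in few coefficients and leaves white noise white. Shrinking the coefficients is therefore an effective way to reduce noise [6]. Like most denoising algorithms, it has a parameter whose best value depends on the signal and on the noise level.

If the noise level is known, Stein's unbiased risk estimate (SURE) [20] can choose this parameter. Donoho and Johnstone [7] did so for thresholds. Jiang and Zhang [12] gave another rule, which attains the risk of the best threshold for sparse signals. Bellec and Zhang [1] proved oracle inequalities for SURE over lists of Lipschitz estimators. Artificial noise can replace the derivatives in SURE [2, 16, 17, 18, 23], but these methods still take the variance as an input.

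GCV needs no variance. Li [14] analysed it for linear smoothers, and Girard [8] gave a Monte Carlo version. Jansen, Malfait and Bultheel [11] argued that it is asymptotically optimal for soft thresholding, provided that the number of important coefficients stays bounded. Jansen [10] refined this for sparse variable selection. Tachella, Davies and Jacques [22] studied a related criterion at the population level, where it has a non-vanishing excess risk for dense signals. One may also estimate the variance first. Optimal rates are known when fewer than half of the coefficients are non-zero [3, 13], and slow rates are typical in deconvolution models [15].

The paper [11] ends by asking whether its method carries over to more sophisticated algorithms, for which its derivative calculation is not available. Behind this lies a more basic question: for which signals, and for which algorithms, can one tune optimally without the noise level?

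We answer this question for Gaussian white noise. Nothing is required of the algorithms, not even continuity. They may be hard thresholds, tree or Bayesian methods, patch methods or neural networks. The signal need not be sparse either. It suffices that an explicit index $\gamma$ tends to zero. On the solid classes defined below, this condition is also necessary. The only other obstruction to an excess risk of $o(N\sigma^2)$ on these classes is a list with $e^{c\sqrt N}$ or more candidates.

Section 2 defines the problem and the index. Section 3 bounds the noise level from above. Section 4 explains the method informally, and Section 5 proves the oracle inequality for arbitrary denoisers (Theorem 1). Section 6 sharpens it for soft thresholding (Theorem 2). Section 7 proves the converses (Theorem 3). Sections 8 and 9 comment on computation and on what remains open.

## 2 Notations and problem

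After a fixed orthogonal transform, the data are
$$w=v+\sigma z,\qquad z\sim\mathcal N(0,I_N).$$
Both $v\in\mathbb R^N$ and $\sigma>0$ are unknown. We write $\theta=v/\sigma$ and $L=\log N$.

A *denoiser* is any Borel map $g:\mathbb R^N\to\mathbb R^N$. It receives only $w$. Its risk is
$$R(g)=\mathrm E\|g(w)-v\|^2 .$$
We do not divide by $N$, so the raw data have risk $N\sigma^2$.

Soft thresholding applies $\eta_\delta(x)=\operatorname{sign}(x)(|x|-\delta)_+$ to each coefficient, and its risk is denoted by $R(\delta)$. With
$$T(\delta)=\sum_i\min(w_i^2,\delta^2),\qquad N_1(\delta)=\#\{i:|w_i|>\delta\},$$
the criterion of [11] is
$$GCV(\delta)=\frac{T(\delta)/N}{(1-N_1(\delta)/N)^2}.\tag{1}$$

Throughout, $Z$ is standard normal with density $\varphi$, and $Q(x)=\mathrm P(|Z|>x)$. Let $\theta_{(1)}\le\dots\le\theta_{(N)}$ be the ordered *absolute* values of the $\theta_i$. Define the half-normal quantiles $q_j$ by $Q(q_j)=1-j/(N+1)$.

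**Definition 1** *The index of the signal is*
$$\gamma=\gamma(\theta)=\min_{1\le j\le N}\frac{\theta_{(j)}+L^{-1/2}}{q_j}.\tag{2}$$

The index is small as soon as one ordered coefficient, raised by $L^{-1/2}$, lies far below the corresponding noise quantile. Since $q_N\le\sqrt{2\log(N+1)}\le2\sqrt L$, we always have
$$\gamma\ge1/(2L).\tag{3}$$

**Definition 2** *A non-empty set $\Theta\subset\mathbb R^N$ is solid if $\theta\in\Theta$ and $\theta'_{(j)}\le\theta_{(j)}$ for all $j$ imply $\theta'\in\Theta$.*

The usual $\ell_0$, $\ell_p$ and weak $\ell_p$ balls are solid. Only the converses use this notion.

The letters $c,C$ denote positive absolute constants that may change from line to line. The symbol $\asymp$ means equality up to such constants. We always suppose that $N$ exceeds an absolute constant.

We use three standard facts. For $x\ge0$, $Q(x)\asymp\varphi(x)/(1+x)$. The function $Q(x)e^{x^2/2}$ decreases on $[0,\infty)$. Finally, for $X$ independent of $Z$ and $s,y>0$,
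$$\mathrm P(|X+sZ|\le y)\le1-Q(y/s)\le y/s.\tag{4}$$

## 3 A first estimator for the noise level

Let $F_N$ be the empirical distribution function of the $w_i$, and put $e_N=3\sqrt{L/N}$. Call $s>0$ *compatible* if some random variable $X$, independent of $Z$, satisfies
$$\sup_y|F_N(y)-\mathrm P(X+sZ\le y)|<e_N .$$
Let $\hat\sigma$ be the supremum of the compatible values. This is a one-sided bound in the sense of Donoho [5]. It is scale equivariant, lower semicontinuous in $w$, and almost surely positive and finite.

Let $F=\mathrm EF_N$, and let $\Omega$ be the event $\sup|F_N-F|<e_N$. Hoeffding's inequality at the points where $F=k/N$, together with monotonicity between them, gives
$$\mathrm P(\Omega^c)\le2N^{-7}.$$

**Lemma 1** *Suppose $\gamma\le1$, and put $\Delta=\hat\sigma^2/\sigma^2-1$.*

1. *On $\Omega$, $\;0\le\Delta\le C\gamma$.*
2. *On $\Omega$, $\;\Delta\le CN^{-1}\sum_i\min(\theta_i^2,1)+Ce_N$.*
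3. *$\mathrm E\hat\sigma^4\le CL^4\sigma^4$.*

Proof:

Take $\sigma=1$. Let $\vartheta$ be drawn uniformly from $\theta_1,\dots,\theta_N$, so that $F$ is the law of $\vartheta+Z$. Let $j$ attain the minimum in (2), and put $r=\theta_{(j)}$, $q=q_j$ and $b=r+L^{-1/2}=\gamma q$. Then $L^{-1/2}\le b\le q\le2\sqrt L$, and
$$\mathrm P(|\vartheta|\le r)\ge j/N\ge1-Q(q)\ge c\min(q,1)\ge cL^{-1/2}.\tag{5}$$

On $\Omega$ the value $1$ is compatible, so $\Delta\ge0$. Let $s>1$ be compatible, with witness $X$, and put $\tau^2=s^2-1$. The distribution function $\tilde F$ of $X+sZ$ satisfies $\sup|F-\tilde F|\le2e_N$. For part 1 we distinguish two cases.

*Case $q\le5/\sqrt\gamma$.* Put $\nu=1/(2b)$, so that $1/(4\sqrt L)\le\nu\le\sqrt L/2$. The Fejér kernel
$$K(x)=\Big(\frac{\sin(\nu x/2)}{\nu x/2}\Big)^2=\frac1\nu\int(1-|u|/\nu)_+e^{iux}\,du$$
is non-negative, is at least $1/2$ on $[-r,r]$, and has integral $4\pi b$. Set
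$$m(u)=\nu^{-1}(1-|u|/\nu)_+e^{u^2/2},\qquad k(y)=\int m(u)e^{iuy}\,du .$$
Then $\mathrm Ek(x+Z)=K(x)$. By Cauchy–Schwarz and Plancherel,
$$\|k'\|_1\le C\big(\|um\|_2+\|(um)'\|_2\big)\le CLN^{1/8}.$$
Integration by parts gives
$$|\mathrm EK(\vartheta)-\mathrm EK(X+\tau Z)|=\Big|\int k\,d(F-\tilde F)\Big|\le2e_N\|k'\|_1\le N^{-1/4}.$$
The density of $X+\tau Z$ is at most $1/\tau$, so $\mathrm EK(X+\tau Z)\le4\pi b/\tau$. With (5), this yields $c\min(q,1)\le b/\tau$. Hence $\tau\le C\gamma\max(q,1)\le C\sqrt\gamma$.

*Case $q>5/\sqrt\gamma$.* Put $u=q/2$ and $y=r+u\le(1+2\gamma)u$. Since $u^2\le\frac12\log(N+1)$, we have $Q(u)\ge4e_N$. By (4) and (5),
$$Q(y/s)\le\mathrm P(|\vartheta+Z|>y)+4e_N\le Q(q)+Q(u)+4e_N\le3Q(u).$$
As $Q(x)e^{x^2/2}$ decreases, it follows that $(y/s)^2\ge u^2-2\log3\ge(1-\gamma/2)u^2$. Therefore
$$s^2\le\frac{(1+2\gamma)^2}{1-\gamma/2}\le1+C\gamma .$$

For part 2, the function $x\mapsto\mathrm P(|x+Z|>1)$ is even and bounded, with a bounded second derivative. So it is at most $Q(1)+C\min(x^2,1)$. By (4),
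$$Q(1/s)-Q(1)\le C\,\mathrm E\min(\vartheta^2,1)+4e_N .$$
The left side is at least $c(s^2-1)$, because $1\le s\le C$ by part 1.

For part 3 we do not assume $\Omega$. At least $j$ observations lie in $[-y,y]$, where now $y=r+\max_i|z_i|$. By (4) and (5), every compatible $s$ satisfies $cL^{-1/2}\le j/N-2e_N\le y/s$. Thus $\hat\sigma\le C\sqrt L(\sqrt L+\max_i|z_i|)$, which gives the moment bound. $\square$

## 4 Cross Validation without derivatives

This section only motivates the method. It rests on three observations.

First, add artificial noise of variance $t\ll\sigma^2/\sqrt N$ to the data. The law of the whole vector then hardly changes in total variation. No denoiser, however irregular, can behave very differently on the perturbed data.

Second, the artificial noise is known to us and is correlated with the total noise. Its inner product with a residual can replace the trace in the denominator of (1). For $M$ candidates this costs about $\sigma^4t^{-1}\log M$. That is small compared with $N\sigma^2$, for some permitted $t$, when $\log M\ll\sqrt N$.

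Third, every GCV value is approximately an upper bound for the variance. It is tight when its candidate is accurate. The bound $\hat\sigma^2$ is tight when $\gamma$ is small, even if no candidate is accurate. We use the smaller of the two.

## 5 Generalized Cross Validation for arbitrary denoisers

### 5.1 Definition

Let $g_1,\dots,g_M$ be denoisers, and let $g_0$ be the identity. Fix $\beta\in[N^{-1},N^{-1/2}]$.

1. Independently of each other and of $w$, draw $\omega$ uniform on $[0,1]$ and $\xi\sim\mathcal N(0,I_N)$. Put $t=\beta\hat\sigma^2e^{-\omega}$ and $x=w+\sqrt t\,\xi$.
2. Compute $\psi_j=x-g_j(x)$ and $d_j=\langle\xi,\psi_j\rangle/\sqrt t$. Put
$$GCV_j=\frac{\|\psi_j\|^2/N}{(d_j/N)^2}\quad\text{if }d_j>0,\qquad GCV_j=\infty\quad\text{otherwise}.$$
3. Put $\hat s=\min(\hat\sigma^2+t,\ \min_jGCV_j)$.
4. Let $\hat\jmath$ be the first minimizer of $\|\psi_j\|^2-2\hat sd_j$ over $0\le j\le M$. Return $\hat v=g_{\hat\jmath}(x)$.

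### 5.2 Asymptotic behaviour

We compare $\hat\ell=\|\hat v-v\|^2$ with $R^*=\min_{0\le j\le M}R(g_j)$. Suppose $\gamma\le1$, and write $H=\log(MN)$. After rescaling the data and the maps, we may take $\sigma=1$. Then $R^*\le N$.

#### 5.2.1 Reduction to a fixed perturbation

Comparison with $j=0$ in step 4 gives $\|\psi_{\hat\jmath}\|\le2\hat s\|\xi\|/\sqrt t$. Whenever $t\asymp\beta\hat\sigma^2$, we therefore have
$$\hat\ell^{1/2}\le\|z\|+C\hat\sigma\sqrt N\|\xi\| .$$
By Lemma 1, the right side has fourth moment at most $CN^4L^4$. By Cauchy–Schwarz, an event of probability $O(N^{-7})$ contributes at most $1$ to $\mathrm E\hat\ell$.

Given $w\in\Omega$, the variable $\log t$ has density $1$ on a subinterval of the deterministic interval $I=[\log\beta-1,\ \log\beta+C\gamma]$. Let $\hat\ell(t)$ be the loss when the algorithm runs with a prescribed $t$. Then
$$\mathrm E\hat\ell\le1+(1+C\gamma)\sup_{\log t\in I}\mathrm E[\hat\ell(t)1_\Omega].\tag{6}$$

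From now on $t$ is fixed with $\log t\in I$, so $t\asymp\beta$. Put
$$s=1+t,\qquad D=\sqrt{Ns},\qquad n=x-v,\qquad\zeta=s\xi/\sqrt t-n .$$
The jointly Gaussian vectors $n$ and $\zeta$ have covariances $sI_N$ and $(s/t)I_N$. They are uncorrelated, hence independent. Moreover,
$$sd_j=\langle n+\zeta,\psi_j\rangle,\qquad\|g_j(x)-v\|=\|n-\psi_j\| .$$

Let $\kappa=\sqrt{20Hs/t}\asymp\sqrt{H/\beta}$. Let $\mathcal E$ be the event that
$$\big|\|n\|-D\big|\le5\sqrt{sL}\quad\text{and}\quad|\langle\zeta,\psi_j-\psi_k\rangle|\le\kappa\|\psi_j-\psi_k\|\ \text{ for all }j,k .$$
The $\psi_j$ are functions of $n$ alone. Conditioning on $n$, a union bound and Gaussian concentration give $\mathrm P(\mathcal E^c)\le N^{-7}$. Note that $5\sqrt{sL}\le\min(\kappa,D/2)$ and $\psi_0=0$.

#### 5.2.2 Quality of the variance estimate

Work on $\Omega\cap\mathcal E$. Put $\rho=\hat s/s$ and $\ell=\min_j\|n-\psi_j\|^2$, and let $k$ attain this minimum. For $d_j>0$,
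$$\frac{GCV_j}s=\frac{D^2}{h_j^2},\qquad h_j=\frac{\langle n+\zeta,\psi_j\rangle}{\|\psi_j\|}\le D+2\kappa .$$
With Lemma 1, this shows that
$$1-4\kappa/D\le\rho\le1+C\gamma.\tag{7}$$

Suppose that $\ell\le D^2/16$ and $\kappa\le D/16$. Then $\ell<\|n\|^2$, so $\langle n,\psi_k\rangle>0$. The distance from $n$ to the line spanned by $\psi_k$ is at most $\sqrt\ell$. Hence
$$h_k\ge\sqrt{\|n\|^2-\ell}-\kappa\ge D-2\kappa-2\ell/D\ge3D/4,$$
and so
$$\rho-1\le C(\kappa/D+\ell/D^2).$$
If one of the two suppositions fails, the same bound follows from (7). Combining it with (7) gives
$$|\rho-1|D\le C\kappa+C\min(\gamma D,\ell/D)\le C\kappa+C\sqrt{\gamma\ell}.\tag{8}$$

#### 5.2.3 Quality of the selected denoiser

Up to a term that does not depend on $j$, the criterion in step 4 equals
$$\|\psi_j-\rho n\|^2-2\rho\langle\zeta,\psi_j\rangle .$$
Put $a=\|\psi_{\hat\jmath}-\rho n\|$ and $b=\|\psi_k-\rho n\|$. Minimality gives $a^2-b^2\le2\rho\kappa(a+b)$, hence $a\le b+2\rho\kappa$. By the triangle inequality and (8),
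$$\hat\ell(t)^{1/2}\le\sqrt\ell+2|\rho-1|\,\|n\|+2\rho\kappa\le(1+C\sqrt\gamma)\sqrt\ell+C\kappa.\tag{9}$$

#### 5.2.4 The effect of the perturbation

It remains to compare $\ell$, a loss on perturbed data, with $R^*$. The density $\Lambda$ of $\mathcal N(0,sI_N)$ with respect to $\mathcal N(0,I_N)$ satisfies
$$\log\Lambda(n)=\frac{t\|n\|^2}{2s}-\frac N2\log(1+t)\le\frac t2\Big(\frac{\|n\|^2}s-N\Big)+\frac{Nt^2}4 .$$
Under the first condition in $\mathcal E$, this is at most $C\beta\sqrt{NL}$. We bound $\ell$ by the loss of the candidate that attains $R^*$, and change the measure:
$$\mathrm E[\ell1_{\mathcal E}]\le e^{C\beta\sqrt{NL}}R^*.\tag{10}$$

The same formula bounds the Kullback–Leibler divergence by $Nt^2/4$. By Pinsker's inequality, the total variation distance is at most $t\sqrt N$. Since $\ell\le\|n\|^2\le CN$ on $\mathcal E$, we also have
$$\mathrm E[\ell1_{\mathcal E}]\le R^*+C\beta N^{3/2}.\tag{11}$$

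We make two choices of $\beta$.

For $\beta=1/(L\sqrt N)$, the factor in (10) is at most $1+C\sqrt\gamma$, by (3). Squaring (9) with weight $L^{-1/2}$ gives
$$\hat\ell(t)\le(1+C\sqrt\gamma)\ell+C\sqrt L\,\kappa^2,\qquad\kappa^2\le C\sqrt NLH .$$

If $\mu=H/\sqrt N\le1$, we may instead take $\beta=\mu^{1/3}/\sqrt N$. Then $\kappa\le C\mu^{1/3}\sqrt N$, and (9) gives
$$\hat\ell(t)\le\ell+CN(\sqrt\gamma+\mu^{1/3}).$$

Take expectations on $\Omega\cap\mathcal E$, using (10) in the first case and (11) in the second. The event $\Omega\cap\mathcal E^c$ contributes at most $1$. Substitution in (6) completes the argument.

### 5.3 Conclusion

This establishes the following result.

**Theorem 1** *There are absolute constants $C,N_0$ such that the following holds for $N\ge N_0$, for any denoisers $g_1,\dots,g_M$, and for all $(v,\sigma)$ with $\gamma=\gamma(v/\sigma)\le1$.*

*(a) With $\beta=1/(\sqrt N\log N)$,*
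$$\mathrm E\|\hat v-v\|^2\le(1+C\sqrt\gamma)\min_jR(g_j)+C\sigma^2\sqrt N(\log N)^{3/2}\log(MN).$$

*(b) If $\mu=\log(MN)/\sqrt N\le1$, then with $\beta=\mu^{1/3}/\sqrt N$,*
$$\mathrm E\|\hat v-v\|^2\le\min_jR(g_j)+CN\sigma^2(\sqrt\gamma+\mu^{1/3}).$$

By Jensen's inequality, the average of $\hat v$ over $(\omega,\xi)$ is a non-randomized denoiser with the same bounds.

The noise level that an algorithm asks for can itself be treated as the tuning parameter.

**Corollary 1** *Let $f:\mathbb R^N\to\mathbb R^N$ be Borel and let $B\ge N\ge N_0$. There is a denoiser $g$, not depending on $\sigma$, such that*
$$R(g)\le(1+C\sqrt\gamma)\,\mathrm E\|\sigma f(w/\sigma)-v\|^2+C\sigma^2\sqrt N(\log N)^{3/2}\log B$$
*whenever $\gamma\le1$, $\;B^{-1}\le\sigma\le B$ and $\|v\|\le B\sigma$.*

Proof:

Let $\bar f(y)$ be the projection of $f(y)$ on the ball with centre $y$ and radius $2\sqrt N$. Apply Theorem 1(a) to the maps $w\mapsto a\bar f(w/a)$, where $a$ runs through a geometric grid of ratio $1+B^{-3}$ covering $[B^{-1},B]$. Then $H\le C\log B$.

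In units where $\sigma=1$, some grid point $a$ lies in $[1,1+B^{-3}]$. By Pinsker's inequality, a copy $y$ of $w/a$ can be coupled with $w$ so that $\mathrm P(y\ne w)\le CB^{-2}$. If $y=w$ and $\|z\|\le2\sqrt N$, then $\|\bar f(y)-v\|\le\|f(w)-v\|$. The remaining event has probability at most $CN^{-2}$, and $\mathrm E\|\bar f(y)-v\|^4\le CN^2$. Hence
$$\mathrm E\|\bar f(y)-v\|^2\le\mathrm E\|f(w)-v\|^2+C .$$
Finally, $\|a\bar f(y)-v\|\le a\|\bar f(y)-v\|+B^{-2}$, which adds at most another constant to the risk. $\square$

## 6 Application to wavelet thresholding

For soft thresholding, the term of order $\sqrt N$ and the randomization can both be avoided. This matters in the very sparse setting of [11], where the best risk may be of order $\sigma^2\log N$.

### 6.1 Definition

Put $\alpha=L^{-2}$ and $\hat\lambda=\hat\sigma\sqrt{2L}$. Let $\hat\delta$ be the smallest minimizer of
$$U(\delta)=T(\delta)+2(1+\alpha)\hat\sigma^2N_1(\delta)+\hat\sigma^2L^4\,1\{\delta\ne\hat\lambda\}\tag{12}$$
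over $\{0,|w_1|,\dots,|w_N|,\hat\lambda\}$. It also minimizes $U$ over $[0,\infty)$, because $T$ increases and $N_1$ is constant between consecutive $|w_i|$. The last term favours the universal threshold, in the spirit of the hybrid rule in [7].

Below we take $\sigma=1$ and $\gamma\le1$. We write $\lambda=\sqrt{2L}$ and $\ell(\delta)=\|\eta_\delta(w)-\theta\|^2$.

### 6.2 The error function $R(\delta)$

Differentiation in $x$ gives the familiar decomposition [6]
$$r(\delta,x):=\mathrm E(\eta_\delta(x+Z)-x)^2=r_0(\delta)+b(\delta,x),$$
where
$$r_0(\delta)=2\int_0^\infty u^2\varphi(\delta+u)\,du\asymp\frac{\varphi(\delta)}{(1+\delta)^3},\qquad b(\delta,x)=\int_0^{|x|}2u\,\mathrm P(|u+Z|\le\delta)\,du .$$
The function $r_0$ decreases, $b$ increases in $\delta$, and $b\le\min(x^2,1+\delta^2)$. Let $\delta^\circ$ minimize $R$ over $[0,\lambda]$, and put $R^\circ=R(\delta^\circ)$.

**Lemma 2**

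1. *$R^\circ\le\inf_{\delta\ge0}R(\delta)+CL^{-3/2}$.*
2. *$r(\delta,x)\ge c\min(x^2,1)$ for all $\delta$ and $x$.*
3. *For $\delta\le\lambda$, $\;\mathrm EN_1(\delta)\le\min\big(\sqrt{NR(\delta)},\ CLR(\delta)\big)$.*
4. *If $R^\circ\le L^5$, then $R(\lambda)\le(1+CL^{-1}\log L)R^\circ$.*

Proof:

1. For $\delta\ge\lambda$, monotonicity of $b$ gives $R(\lambda)\le R(\delta)+Nr_0(\lambda)$, and $Nr_0(\lambda)\le CL^{-3/2}$.

2. If $\delta\le1$, then $r\ge r_0(1)$. Otherwise $b\ge\min(x^2,1)\,\mathrm P(|1+Z|\le1)$.

3. Stein's identity gives $\mathrm EN_1(\delta)=\mathrm E\langle z,\eta_\delta(w)-\theta\rangle\le\sqrt{NR(\delta)}$. For the other bound, put $h=1/(1+\delta)$. If $|x|\le h$, then
$$\mathrm P(|x+Z|>\delta)\le Q((\delta-h)_+)\le Ch^{-2}r_0(\delta).$$
If $|x|>h$, part 2 gives $1\le Ch^{-2}r(\delta,x)$. Now sum over the coefficients and use $h^{-2}\le CL$.

4. The inequality $Nr_0(\delta^\circ)\le L^5$ forces $(\delta^\circ)^2\ge2L-C\log L$. For $\delta\ge2$ we have $b\ge c\min(x^2,\delta^2)$ and
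$$\partial_\delta b\le4\int_0^{|x|}u\varphi(\delta-u)\,du .$$
This is at most $2x^2\varphi(\delta/2)$ if $|x|\le\delta/2$, and at most $4(\delta+1)$ in any case. Hence $\partial_\delta b\le Cb/\delta$, and $b(\lambda,x)\le(\lambda/\delta^\circ)^Cb(\delta^\circ,x)$. Since $r_0$ decreases, the claim follows. $\square$

### 6.3 Asymptotic behaviour

We first compare the criterion with the actual loss, for all relevant thresholds at once.

**Lemma 3** *With probability at least $1-N^{-6}$, every $\delta\in[0,N]$ satisfies*
$$\big|T(\delta)+2N_1(\delta)-\|z\|^2-\ell(\delta)\big|\le2\alpha\ell(\delta)+2\alpha N_1(\delta)+CL^3 .$$

Proof:

Fix $\delta$ and put $G(z)=\eta_\delta(\theta+z)-\theta$. The left side equals $2|\langle z,G\rangle-N_1|$. For $|u|\le1/2$, the map $z\mapsto z-uG(z)$ is a coordinatewise increasing bijection with Jacobian $(1-u)^{N_1}$. A change of variables, as in Girsanov's formula, gives
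$$\mathrm E\big[(1-u)^{N_1}\exp(u\langle z,G\rangle-u^2\ell/2)\big]=1 .$$
Use $\log(1-u)\ge-u-u^2$, and apply Markov's inequality with $u=\pm\alpha$. Except with probability $2N^{-10}$,
$$|\langle z,G\rangle-N_1|\le\alpha(\ell/2+N_1)+10L^3 .$$

We apply this on the grid of mesh $N^{-2}$ in $[0,N]$. Each $|w_i|$ has density at most $1$. So, except with probability $N^{-7}$, no grid cell contains ten of these values. We may also assume $\|z\|^2\le4N$. Moving from $\delta$ to the nearest grid point $\delta'$ then changes $N_1$ by at most $10$ and $\langle z,G\rangle$ by at most $1$. Also $\ell(\delta')\le2\ell(\delta)+1$. This proves the lemma. $\square$

Let $\Omega'$ be the intersection of this event with $\Omega$. We always have $T(\hat\delta)\le U(0)\le C\hat\sigma^2N$. This has two consequences. First, $\hat\delta\le N$ on $\Omega'$. Second, $\ell(\hat\delta)\le2\|z\|^2+C\hat\sigma^2N$. By Lemma 1 and Cauchy–Schwarz, the complement of $\Omega'$ thus contributes at most $L^{-3/2}$ to the risk.

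On $\Omega'$ we have $1\le\hat\sigma^2=1+\Delta\le C$. Apply Lemma 3 to both sides of $U(\hat\delta)\le U(\delta)$. The factor $1+\alpha$ in (12) absorbs the term $2\alpha N_1(\hat\delta)$. For $\delta\in[0,N]$ we obtain
$$(1-2\alpha)\ell(\hat\delta)\le(1+2\alpha)\ell(\delta)+C(\alpha+\Delta)N_1(\delta)+CL^4\,1\{\delta\ne\hat\lambda\}.\tag{13}$$
There is no additive term for $\delta=\hat\lambda$. Indeed, either $\hat\delta=\hat\lambda$, or the penalty paid by $\hat\delta$ exceeds the errors $CL^3$.

Lemma 1 and part 2 of Lemma 2 give
$$\Delta\le C\min(\gamma,\ R^\circ/N+e_N)\le C\sqrt{\gamma R^\circ/N}+Ce_N.\tag{14}$$
We distinguish two cases.

*Case $R^\circ>L^5$.* Take $\delta=\delta^\circ$ in (13). By (14) and part 3 of Lemma 2,
$$\mathrm E[(\alpha+\Delta)N_1(\delta^\circ)1_{\Omega'}]\le CR^\circ/L+C\sqrt\gamma\,R^\circ+C\sqrt{LR^\circ}.$$
Both $\sqrt{LR^\circ}$ and $L^4$ are at most $R^\circ/L$.

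*Case $R^\circ\le L^5$.* Now $\Delta\le Ce_N$, so $0\le\hat\lambda-\lambda\le CL/\sqrt N$. Consequently $N_1(\hat\lambda)\le N_1(\lambda)$, and
$$\ell(\hat\lambda)\le(1+\alpha)\ell(\lambda)+2\alpha^{-1}(\hat\lambda-\lambda)^2N_1(\lambda)\le(1+\alpha)\ell(\lambda)+\alpha N_1(\lambda).$$
Take $\delta=\hat\lambda$ in (13). Parts 3 and 4 of Lemma 2 give
$$\mathrm E[\ell(\hat\delta)1_{\Omega'}]\le(1+C/L)R(\lambda)\le(1+CL^{-1}\log L)R^\circ .$$

By (3), both cases yield $\mathrm E[\ell(\hat\delta)1_{\Omega'}]\le(1+C\sqrt\gamma)R^\circ$. Part 1 of Lemma 2 finishes the argument.

### 6.4 Conclusion

We arrive at:

**Theorem 2** *There are absolute constants $C,N_0$ such that, for $N\ge N_0$ and all $(v,\sigma)$ with $\gamma\le1$,*
$$\mathrm E\|\eta_{\hat\delta}(w)-v\|^2\le(1+C\sqrt\gamma)\inf_{\delta\ge0}R(\delta)+C\sigma^2(\log N)^{-3/2}.$$

The minimizer of (1) does not have this property. Take $\sigma=1$ and $v_i=a$ for all $i$, with $a$ large and fixed. Then $\gamma\to0$ and $\inf R\le N$. By Daniels' theorem [4], with probability $1/2$ the empirical distribution function of the $|w_i|$ is nowhere more than twice its mean. On that event,
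$$GCV(\delta)\ge\frac1{32\,\varphi(a/2)^2}\qquad\text{for }0<\delta\le a/2,$$
whereas $GCV(\max_i|w_i|)\to a^2+1$ in probability. So, with probability at least $1/2-o(1)$, GCV selects a threshold above $a/2$. Its risk is then at least $ca^2N$.

## 7 The limits of tuning without the noise level

Let $\Theta_N\subset\mathbb R^N$ be solid classes, and put
$$\gamma_N=\sup_{\theta\in\Theta_N}\gamma(\theta),\qquad S_N=\sup_{\theta\in\Theta_N}\frac1N\sum_i\min(\theta_i^2,1).$$
The classes *stay non-sparse* if $\liminf S_N>0$. The word "uniformly" refers to all $\sigma>0$ and all $v$ with $v/\sigma\in\Theta_N$.

We call $(\Theta_N,M_N)$ *tunable* if there are numbers $\epsilon_N\to0$ with the following property. For every list of $M_N$ denoisers there is a denoiser $g$ such that, uniformly,
$$R(g)\le\min_jR(g_j)+\epsilon_NN\sigma^2 .$$
The map $g$ need not belong to the list, and it may depend on the class.

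### 7.1 A signal that imitates noise

The next construction matches moments by Gaussian quadrature, a device used for mixture models by Wu and Yang [24], among others. The additional requirement here is that the resulting signal must fit inside the given class.

**Lemma 4** *Suppose that $\gamma_N>a$ along a subsequence, where $0<a\le1$. There are a constant $\tau>0$ and random variables $X^{(N)}$, whose moments converge to those of $Z$, with the following properties along that subsequence. If $v$ has independent entries distributed as $\tau X^{(N)}$, then*

1. *$\mathrm P(v\in\Theta_N)\to1$;*
2. *the total variation distance between the laws of $v+z$ and $\sqrt{1+\tau^2}\,z$ tends to zero.*

Proof:

Let $m$ be the largest odd integer not exceeding $a^2L/36$. Let $G$ follow the $m$-point Gauss quadrature rule for the standard normal law [21]. It is symmetric and has the same moments as $Z$ below order $2m$. By the quadrature error formula, its even moments never exceed those of $Z$. The Christoffel formula gives
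$$\mathrm P(G=0)=\Big(\sum_{l\le(m-1)/2}\binom{2l}l4^{-l}\Big)^{-1}\ge m^{-1/2}.$$
Let $X=X^{(N)}$ have the equal mixture of the laws of $G$ and $Z$. Then $\mathrm P(X=0)\ge3/(a\sqrt L)$ and $\mathrm Ee^{uX}\le e^{u^2/2}$.

There is an absolute $C_0\ge4$ such that $\mathrm P(|X|>C_0x)\le Q(x)$ for all $x\ge0$. For $x\le1/4$, this follows from the normal half of the mixture, since $\frac12(1-Q(4x))\ge1-Q(x)$. For $x\ge1/4$, it follows from the tail bound $2e^{-C_0^2x^2/2}$. We can therefore couple independent copies $X_i$ with independent normals $Z_i$ so that $|X_i|\le C_0|Z_i|$.

Choose $\theta\in\Theta_N$ with $\theta_{(j)}\ge aq_j-L^{-1/2}$ for all $j$. With probability tending to one, the following three statements hold simultaneously for all $j$.

- If $q_j\le2/(a\sqrt L)$, then $X_{(j)}=0$. Indeed, $j\le2(N+1)/(a\sqrt L)$, and there are more zeros than that.
- If $q_j>2/(a\sqrt L)$ and $Q(q_j)\ge N^{-1/4}$, then $Z_{(j)}\le2q_j$. Indeed, $\mathrm P(q_j<|Z|\le2q_j)\ge c\min(q_j,Q(q_j))\ge cN^{-1/4}$, which exceeds the uniform empirical error $O_P(N^{-1/2})$.
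- If $Q(q_j)<N^{-1/4}$, then $Z_{(j)}\le2\sqrt L\le4q_j$.

In the last two cases $\theta_{(j)}\ge aq_j/2$. So $\tau X_{(j)}\le\theta_{(j)}$ for all $j$, provided that $\tau\le a/(8C_0)$. Solidity gives part 1.

For part 2, expand $\varphi(y-x)=\varphi(y)\sum_kHe_k(y)x^k/k!$ in Hermite polynomials. We have $\mathrm E|He_k(Z)|\le\sqrt{k!}$ and $|\mathrm EX^k-\mathrm EZ^k|\le\sqrt{k!}$. The densities of one coordinate in the two models thus differ in $L^1$ by at most
$$\sum_{k\ge2m}\tau^k\le2\tau^{2m}.$$
If also $\tau\le e^{-40/a^2}$, this is at most $2N^{-2}$ for large $N$. Summing over the $N$ coordinates proves part 2. $\square$

We now have two indistinguishable models. In the first, $v=0$ and $\sigma^2=1+\tau^2$. In the second, $v$ is as in Lemma 4 and $\sigma=1$. In particular, $\sigma$ cannot be estimated consistently.

The two models also call for different thresholds. Put $Y=\tau Z+Z'$, with $Z'$ an independent copy of $Z$, and $p=\tau^2/(1+\tau^2)$. Since $\mathrm E[\tau Z\mid Y]=pY$,
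$$\mathrm Er(\delta,\tau Z)-\tau^2\le\mathrm E\eta_\delta(Y)^2-2p\delta\,\mathrm E|\eta_\delta(Y)| .$$
This is negative for large $\delta$. Fix such a $\delta$, and suppose that some denoisers $g$ satisfy, uniformly,
$$R(g)\le\min(\|v\|^2,R(\delta))+o(N\sigma^2).\tag{15}$$

In the first model, $\|g(w)\|^2/N\to0$ in probability. By Lemma 4 the same holds in the second, so there $\|g(w)-v\|^2/N\to\tau^2$ in probability. Hence
$$\liminf N^{-1}\mathrm E\big[\|g(w)-v\|^21\{v\in\Theta_N\}\big]\ge\tau^2 .$$
On the other hand, (15) bounds this normalized expectation by $\mathrm Er(\delta,\tau X)+o(1)$. This converges to $\mathrm Er(\delta,\tau Z)<\tau^2$, because $r(\delta,\cdot)$ is bounded and continuous. The contradiction shows that (15) is impossible.

### 7.2 Too many candidates

The second obstruction is present even when $\sigma$ is known. The proof combines Shannon's threshold decoding [19] with the soft covering argument of Han and Verdú [9].

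**Lemma 5** *If $S_N\ge3a$ and $\log M_N\ge a\sqrt N$ along a subsequence, for some $a>0$, then $(\Theta_N,M_N)$ is not tunable.*

Proof:

Suppose that it is tunable. Work along the subsequence, with $\sigma=1$. Choose integers $k\to\infty$ with $k\le L$ and $k\epsilon_N\to0$. Split a list of $M_N^k$ denoisers into groups of $M_N$, replace each group by the denoiser that matches it, and repeat. This matches the whole list up to $k\epsilon_NN=o(N)$.

Some member of $\Theta_N$ has at least $aN$ entries of absolute value at least $a$. Let $\pi$ be the product law on $\{0,a\}^N$ that gives probability $a/2$ to the value $a$. By solidity, $\pi(\Theta_N)\to1$.

For $V\sim\pi$ and $W=V+z$, define $\imath(v;w)=\log\big(p(w\mid v)/p(w)\big)$ from the conditional and marginal densities. The variable $\imath(V;W)$ is a sum of $N$ independent, identically distributed terms with mean $I>0$ and finite variance. With $h=ak\sqrt N/3$, Chebyshev's inequality gives
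$$\mathrm P(|\imath(V;W)-NI|\ge h/2)\to0.\tag{16}$$

Draw a codebook of $K=K_1K_2$ independent words $V_j\sim\pi$. Arrange it in $K_2=\lceil e^{2h}\rceil\le M_N^k$ groups of size $K_1=\lceil e^{NI-h}\rceil$. Let $J$ be a uniform index and $W=V_J+z$.

To each group we attach a denoiser. It returns the first word $v$ of the group with $\imath(v;w)>NI-h/2$, or zero if there is none. A word $V'$ independent of $W$ has $\mathrm Ee^{\imath(V';W)}=1$, so it passes this test with probability at most $e^{-NI+h/2}$. By (16), the denoiser of the group containing $J$ returns $V_J$ with probability tending to one. Its loss never exceeds $N$. Thus the best risk in the list, averaged over the codebook and $J$, is $o(N)$.

By the first paragraph, there is an estimate $\tilde v$, depending only on the codebook and $W$, such that
$$\|\tilde v-V_J\|^2/N\to0\quad\text{in probability}.\tag{17}$$

Now modify the experiment. Choose a uniform index $J'\ne J$, and replace $V_{J'}$ by a fresh draw from the conditional law of $V$ given $W$. The new law of (codebook, $J$, $W$) has density
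$$\Lambda=\frac1{K-1}\sum_{j\ne J}e^{\imath(V_j;W)}$$
with respect to the old one. Let $\Lambda'\le\Lambda$ retain only the terms with $\imath\le NI+h/2$. Under the old law and given $(J,W)$, the mean of $\Lambda'$ is $\mathrm P(\imath(V;W)\le NI+h/2\mid W)$. This tends to one in probability, by (16). The conditional variance is at most $e^{NI+h/2}/(K-1)\to0$. Hence the total variation distance $\mathrm E(1-\Lambda)_+$ tends to zero.

So (17) also holds in the modified experiment. There $J$ and $J'$ are exchangeable given the codebook and $W$, so (17) holds for $V_{J'}$ too. Consequently $\|V_J-V_{J'}\|^2/N\to0$ in probability. But by the law of large numbers, this quantity tends to twice the mean posterior variance of one coordinate under $\pi$, which is positive. $\square$

### 7.3 Conclusion

The upper and lower bounds now fit together.

**Theorem 3** *Let $\Theta_N$ be solid classes.*

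*(A) The following statements are equivalent.*

1. *$\gamma_N\to0$.*
2. *Some threshold computed from $w$ alone has risk at most $(1+o(1))\inf_\delta R(\delta)+o(\sigma^2)$, uniformly.*
3. *Some denoiser has risk at most $\inf_\delta R(\delta)+o(N\sigma^2)$, uniformly.*
4. *Some statistic $\tilde\sigma(w)$ satisfies $\tilde\sigma/\sigma\to1$ in probability, uniformly.*

*When they hold, the threshold defined by (12) achieves statement 2, although it does not depend on the class.*

*(B) For $M_N\ge2$, the pair $(\Theta_N,M_N)$ is tunable if and only if*
$$\gamma_N\to0\qquad\text{and}\qquad\min\Big(S_N,\ \frac{\log M_N}{\sqrt N}\Big)\to0 .$$

Proof:

(A) Statement 1 implies 2 by Theorem 2, and 4 by Lemma 1. Statement 2 implies 3, since $\inf R\le N\sigma^2$. If 1 fails, Section 7.1 excludes 4. It also excludes 3, because $R(\delta)\to\|v\|^2$ as $\delta\to\infty$, so that 3 implies (15).

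(B) The first condition is necessary by Section 7.1, applied to the list consisting of the zero map and $\eta_\delta$. The second is necessary by Lemma 5.

For sufficiency, use Theorem 1(b) for those $N$ with $\log M_N/\sqrt N\le S_N$. Along the other values of $N$ we have $S_N\to0$. Since $R(\delta\sigma)\le N\sigma^2\big(r_0(\delta)+(1+\delta^2)S_N\big)$ for every $\delta$, Theorem 2 then gives risk $o(N\sigma^2)$, whatever the list. $\square$

The condition on $\gamma_N$ can be read off from (2) in the standard cases.

| Class of $\theta=v/\sigma$ | $\gamma_N\to0$ if and only if |
|---|---|
| At least $K_N\ge1$ zeros, other entries arbitrary | $K_N\sqrt{\log N}/N\to\infty$ |
| $\max_i\lvert\theta_i\rvert\le B_N$ | $B_N=o(\sqrt{\log N})$ |
| $N^{-1}\sum_i\lvert\theta_i\rvert^p\le B_N^p$, with $p>0$ fixed | $B_N\to0$ |

In the first row $\gamma_N=L^{-1/2}/q_{K_N}$. In the second, $\gamma_N=(B_N+L^{-1/2})/q_N$. In the third, the median gives sufficiency, and a small multiple of $(q_1,\dots,q_N)$ gives necessity.

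For comparison, Assumption 1 of [11] asks that all but boundedly many coefficients lie below a small fraction $r$ of a threshold near $\sigma\sqrt{2\log N}$. This implies $\gamma\le r+o(1)$. The first row shows that even a vanishing fraction of zeros can be enough.

## 8 Computational aspects

Once $\hat\sigma$ is available, the algorithm of Section 5 calls each denoiser once and needs $O(MN)$ further operations. The minimization of (12) takes one sort and one pass through the coefficients.

The compatible values of $s$ form an interval, since part of the Gaussian variable can be moved into $X$. For fixed $s$, compatibility amounts to $2N$ linear inequalities on the law of $X$. This suggests bisection with a discretized linear program. We have not analysed that discretization. The proofs use $\hat\sigma$ only through scale equivariance and Lemma 1, so any statistic with these properties may replace it.

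The constants and logarithmic powers were chosen for short proofs. In particular, the last term of (12) is very conservative at ordinary sample sizes. We report no experiments.

## 9 Discussion

The question at the end of [11] has a positive answer. When $\gamma\to0$, a form of GCV tunes any list of polynomially many denoisers without the noise level. It is asymptotically optimal in ratio whenever the best risk is much larger than $\sigma^2\sqrt N(\log N)^{5/2}$. Theorem 1 allows any orthogonal transform, including the identity. It therefore covers all images with bounded grey values at a fixed noise level, with no smoothness assumption, although the guaranteed convergence is then only logarithmic.

On solid classes, Theorem 3 also shows that finding the threshold directly is possible exactly when estimating the noise level is. This converse uses invariance under permutations. If one knows in advance where some zeros are, far fewer of them suffice.

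Several quantitative questions remain. We do not claim that the factor $1+C\sqrt\gamma$ is sharp. Lemma 5 shows that, uniformly in $M$, the power $N^{1/2}$ in Theorem 1(a) cannot be lowered. A smaller remainder may still be possible for short lists. Correlated and non-Gaussian noise are outside the present results.
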